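# Counting Withheld Access: A Short Proof of Gan and Wu's Trial Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gan and Wu (2023) show that trials trace out the upper payoff boundary of a privately informed seller whose buyer learns from Poisson rewards. Their proof uses optimal control. I give an elementary proof under their baseline assumptions: deterministic mechanisms, a sufficiently long finite horizon, no discounting, and strictly regular values. Weighted revenue is bounded by a concave function of one number, the total access given to a buyer who never reports a reward. A trial attains the bound. The equality conditions give uniqueness of pre-report access, total post-report access, and total payments. One boundary weight needs a further argument, which I supply.

## 1 Introduction

A software vendor who knows that her product suits a client can let the client find this out by using it. Each hour of use before the sale makes the client more likely to be convinced. It also leaves one hour fewer to sell to a convinced client. How should the vendor schedule access, and what should she charge?

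Gan and Wu (2023) answer this question in their main result, Theorem 1. They consider a sufficiently long, undiscounted horizon and regularly distributed values. Among deterministic mechanisms, every payoff pair on the upper boundary of the feasible set comes from a trial, and its outcome is unique. A trial gives full access until a deadline and then posts a price for the remaining service. Their proof simplifies a relaxed problem through two perturbation arguments and solves for the allocation that follows each report. It substitutes that solution back, and then solves the resulting control problem with an existence theorem and Pontryagin's maximum principle.

This note proves the same theorem by counting. Let the horizon be $T$ and the reward rate $\lambda$, and suppose a buyer who stays silent receives $x$ units of access in total. However those units are scheduled, two facts hold:

1. A well-matched buyer becomes informed with probability $1-e^{-\lambda x}$.
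2. An informed buyer can keep the silent buyer's access by saying nothing, so at most $T-x$ further units can be sold to him.

Selling those units is a static monopoly problem. Weighted revenue is therefore at most a constant times $x$ plus a constant times $(T-x)(1-e^{-\lambda x})$. This bound is strictly concave in $x$, and a trial attains it. Equality in the second fact requires that no access was withheld before the reward arrived, which forces the trial schedule.

The proof needs only single-variable calculus, Fubini's theorem and basic properties of the Poisson process. It also establishes uniqueness at the largest admissible weight on the low type, where the relaxed problem has additional solutions.

Section 2 sets out the model. Section 3 states and proves the theorem, and Section 4 compares the two arguments. The appendix proves three short lemmas.

### 1.1 Literature

The model and the theorem are due to Gan and Wu (2023), who work in the informed principal tradition of Myerson (1983). Theirs is the only earlier proof I know. I take from it the choice of constraints to keep, the weighted virtual value, and the plan of checking feasibility through the buyer's posterior at the deadline. The function that I use as a bound also appears in their informal discussion, for one weight, as the revenue from a trial. The step added here is the direct argument that it bounds *every* mechanism.

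The closest idea is front-loading. Curello and Sinander (2021) obtain deadline mechanisms by moving a flow earlier while holding its present value fixed. Gan and Wu front-load at fixed total access in their mixed-news extension. My bound also holds total access fixed, but it never constructs an improved mechanism.

Lemma 1 is the posted-price argument of Myerson (1981) and Riley and Zeckhauser (1983), adapted to allow negative quantities. Lemma 3 uses the familiar device of a deviation that reproduces the distribution of truthful reports. Both are proved in full.

## 2 Baseline Model

**General Setting.** A seller (she) serves a buyer (he) during $[0,T]$. The match is $\theta\in\{H,L\}$. With access $I\in[0,1]$, the buyer receives rewards at Poisson rate $\lambda I$ if $\theta=H$, and receives none if $\theta=L$. Every reward is worth the same amount $v$. The buyer maximizes expected rewards less payments, and the seller maximizes expected payments. Neither discounts.

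**Beliefs and Information.** The seller knows $\theta$, and the buyer assigns probability $\mu_0\in(0,1)$ to $H$. The value $v$ is independent of $\theta$ and initially unknown to both. It has distribution $F$, mean $1$, and a positive density $f$ on $V=[\underline v,\bar v]$. Rewards are private, and the first one reveals both $\theta$ and $v$. I maintain Gan and Wu's two assumptions.

- **(A1)** The function $v-(1-F(v))/f(v)$ is strictly increasing.
- **(A2)** $\lambda T\ge 2(\mu_0-\underline v)/\big((1-\mu_0)\underline v\big)$, where $\underline v>0$.

**Mechanism.** Mechanisms are deterministic and measurable. The seller reports a type $\hat\theta$ at time $0$. The buyer is silent until he reports a value, which he may do at most once. While he is silent, access and cumulative payment at time $s$ are $I_U^{\hat\theta}(s)$ and $p_U^{\hat\theta}(s)$. After he reports $v$ at time $t$, they are $I_{v,t}^{\hat\theta}(s)$ and $p_{v,t}^{\hat\theta}(s)$. He observes access and payments, and he may exit at any time.

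**Incentives.** Under truthful play, the seller reports $\theta$, and the buyer stays and reports his first reward when it arrives. A mechanism is *IC-IR* if:

1. Neither seller type gains by misreporting.
2. The buyer has no profitable deviation, exit included, at any history that truthful play can reach.
3. The buyer and both seller types have nonnegative ex-ante payoffs.

Write $\pi_\theta$ for the payoff of seller type $\theta$. Throughout, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

## 3 Dynamic Mechanisms

### 3.1 IC-IR Mechanisms

The upper boundary $\partial\Pi_+$ consists of the pairs $(\pi_L,\pi_H)$ that solve

$$\max\ w_L\pi_L+\pi_H\quad\text{over IC-IR mechanisms}\tag{1}$$

for some weight $w_L\le(1-\mu_0)/\mu_0$.

**Definition 1.** The *trial mechanism* $(v_0,t_0,p_0)$ ignores the seller's report. It charges $p_0$ at time $0$ and gives full access on $[0,t_0]$. A report of at least $v_0$ gives full access from then until $T$, for a further charge of $\lambda v_0(T-t_0)$ due once $t_0$ has passed. Without such a report, access stops at $t_0$ and nothing more is charged.

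The *outcome* of a mechanism consists of:

- the pre-report access path $I_U^H$;
- the payments $p_U^H(T)$ and $p_U^L(T)$ made when no reward arrives;
- for each first reward $(v,t)$, the total remaining access $\int_t^T I^H_{v,t}(s)\,ds$ and the total payment $p^H_{v,t}(T)$.

Two outcomes are the same if they differ only on a null set of times and a probability-zero set of first rewards. The outcome determines all expected payoffs conditional on $\theta$ and the first reward. These are the objects that Gan and Wu's uniqueness argument pins down; Section 4 returns to this point.

Given $w_L$, define

$$\alpha=\mu_0(1+w_L)_+\in[0,1],\qquad \phi(v)=v-(1-\alpha)\frac{1-F(v)}{f(v)},\qquad \pi_0=\mathbb E[\phi(v)_+].$$

The function $\phi$ is a convex combination of $v$ and the function in (A1), so it is strictly increasing. Also $\pi_0\ge\mathbb E[\phi(v)]=\alpha+(1-\alpha)\underline v>0$. Hence there is a unique $v_0\in[\underline v,\bar v)$ with $\phi<0$ below $v_0$ and $\phi>0$ above it, and $\pi_0=\int_{v_0}^{\bar v}\phi\,dF$. This threshold is the solution of

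$$v_0=\max\Big\{\underline v,\ (1-\alpha)\frac{1-F(v_0)}{f(v_0)}\Big\}.\tag{2}$$

(If $f$ is discontinuous and $\phi$ jumps across zero, read (2) as naming the point of the jump.)

**Theorem 1 (Gan and Wu).** *Assume (A1) and (A2), and fix $w_L\le(1-\mu_0)/\mu_0$. Problem (1) has a solution. Let $(\pi_L,\pi_H)$ be any maximizing pair, let $v_0$ be given by (2), and let $t_0$ satisfy*

$$\begin{cases}\lambda e^{-\lambda t_0}(T-t_0)-(1-e^{-\lambda t_0})+\alpha/\pi_0=0&\text{if }1-e^{-\lambda T}>\alpha/\pi_0,\\ t_0=T&\text{otherwise.}\end{cases}\tag{3}$$

*Then the trial mechanism $(v_0,t_0,p_0=\pi_L)$ is IC-IR and yields $(\pi_L,\pi_H)$. Every IC-IR mechanism with these payoffs has the same outcome as this trial.*

To interpret $\alpha$, note that the buyer's expected rent can be collected in advance, but only at his own belief $\mu_0$. The advance payment goes to both seller types, so it has weight $1+w_L$ when the designer wants it at all. The designer thus recovers a fraction $\alpha$ of any rent. In effect she puts weight $\alpha$ on surplus and weight $1-\alpha$ on the revenue triggered by reports.

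### 3.2 Proof of Theorem 1

The first two steps bound the objective. The third shows that a trial attains the bound, and the fourth examines the case of equality.

#### 3.2.1 Relaxed Problem

Fix an IC-IR mechanism, and let

$$x=\int_0^T I_U^H(s)\,ds.$$

Let $\tau$ be the time of the first reward, with $\tau=\infty$ if there is none. All probabilities and expectations in this subsection are conditional on $\theta=H$. Pre-report access is deterministic, so $\tau$ is independent of $v$, and

$$\mathbb P(\tau\le t)=1-\exp\Big(-\lambda\int_0^t I_U^H(s)\,ds\Big),\qquad \mathbb P(\tau\le T)=1-e^{-\lambda x}.\tag{4}$$

Measure the effect of a report relative to staying silent:

$$q(v,t)=\lambda\int_t^T\big(I^H_{v,t}(s)-I^H_U(s)\big)ds,\qquad \Delta(v,t)=p^H_{v,t}(T)-p^H_U(T).$$

Set both to zero at $t=\infty$. The expected number of rewards is $\lambda$ times expected access, and $\mathbb E[v]=1$. So expected surplus and expected report revenue are

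$$S=\lambda x+\mathbb E[v\,q(v,\tau)],\qquad R=\mathbb E[\Delta(v,\tau)].$$

The seller's payoffs are $\pi_L=p_U^L(T)$ and $\pi_H=p_U^H(T)+R$.

The low type does not gain by reporting $H$, and both she and the buyer are willing to participate. These three constraints read

$$D:=p_U^L(T)-p_U^H(T)\ge0,\qquad \pi_L\ge0,\qquad B:=\mu_0(S-\pi_H)-(1-\mu_0)\pi_L\ge0.$$

They enter the objective through the identity

$$w_L\pi_L+\pi_H=\alpha S+(1-\alpha)R-\big[(1-\alpha)D+(1+w_L)_+B+(1+w_L)_-\pi_L\big].\tag{5}$$

To check it, substitute $R-D=\pi_H-\pi_L$. If $w_L\ge-1$, the right side becomes

$$(1-\alpha)(\pi_H-\pi_L)+(1+w_L)\big(\mu_0\pi_H+(1-\mu_0)\pi_L\big).$$

If $w_L<-1$, it becomes $\pi_H-\pi_L+(1+w_L)\pi_L$. Each equals the left side. Every term in the bracket of (5) is nonnegative, so it remains to bound $\alpha S+(1-\alpha)R$.

#### 3.2.2 Bounding Post-Report Gains

Consider a time $t$ at which the first reward can arrive. A buyer who learns $v$ at $t$ could stay silent forever, or report any other value $v'$. Therefore

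$$v\,q(v,t)-\Delta(v,t)\ \ge\ \max\{0,\ v\,q(v',t)-\Delta(v',t)\}\qquad\text{for all }v,v'\in V.\tag{6}$$

A report can add only access that silence would withhold:

$$q(v,t)\ \le\ \lambda\int_t^T\big(1-I_U^H(s)\big)ds\ \le\ \lambda\int_0^T\big(1-I_U^H(s)\big)ds\ =\ \lambda(T-x).\tag{7}$$

Thus, at each $t$, we have a static menu with a capacity that does not depend on $t$.

**Lemma 1.** *Let $Q\ge0$. Suppose $q,\Delta:V\to\mathbb R$ satisfy $q\le Q$ and $vq(v)-\Delta(v)\ge\max\{0,\,vq(v')-\Delta(v')\}$ for all $v,v'$. Then*

$$\mathbb E\big[\alpha vq(v)+(1-\alpha)\Delta(v)\big]\le\pi_0Q.$$

*The posted price $q=Q\,\mathbf 1_{\{v\ge v_0\}}$, $\Delta=v_0Q\,\mathbf 1_{\{v\ge v_0\}}$ gives equality. Conversely, equality forces this $q$ almost everywhere. If $\alpha<1$, it also forces this $\Delta$ almost everywhere.*

Apply the lemma with $Q=\lambda(T-x)$, conditional on each arrival time. Since $\tau$ is independent of $v$, equations (4) and (5) give

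$$w_L\pi_L+\pi_H\ \le\ \alpha S+(1-\alpha)R\ \le\ W(x),\tag{8}$$

where

$$W(x)=\lambda\alpha x+\lambda\pi_0(T-x)(1-e^{-\lambda x}).$$

#### 3.2.3 Attaining the Bound

We have

$$\frac{W'(x)}{\lambda\pi_0}=\lambda e^{-\lambda x}(T-x)-(1-e^{-\lambda x})+\frac{\alpha}{\pi_0}.$$

This expression is strictly decreasing on $[0,T]$. It is positive at $0$ and equals $\alpha/\pi_0-(1-e^{-\lambda T})$ at $T$. So the $t_0$ of (3) is the unique maximizer of $W$ on $[0,T]$.

In the trial $(v_0,t_0,p_0)$, we have $x=t_0$ and $D=0$. At every arrival time the buyer faces the posted price of Lemma 1 with $Q=\lambda(T-t_0)$. Hence $\alpha S+(1-\alpha)R=W(t_0)$. Also $\pi_L=p_0$ and $B=\bar p-p_0$, where

$$\bar p=\lambda\mu_0\Big(t_0+(T-t_0)(1-e^{-\lambda t_0})\,\mathbb E[(v-v_0)_+]\Big)>0.$$

**Lemma 2.** *The trial $(v_0,t_0,p_0)$ is IC-IR whenever $0\le p_0\le\bar p$.*

Take $p_0=\bar p$ if $w_L>-1$, and $p_0=0$ otherwise. The bracket in (5) then vanishes. So problem (1) has a solution, and its value is $W(t_0)$.

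#### 3.2.4 Uniqueness

Take any solution of (1), with payoffs $(\pi_L,\pi_H)$. Then $x=t_0$, and both inequalities in (8) are equalities. In particular, the bracket in (5) is zero, and Lemma 1 holds with equality at almost every realization $t\le T$ of $\tau$.

*Access.* At each such $t$,

$$q(v,t)=\lambda(T-t_0)\,\mathbf 1_{\{v\ge v_0\}}\quad\text{for almost every }v.\tag{9}$$

Since $F(v_0)<1$, some $v$ makes both inequalities in (7) tight. Tightness of the second gives $\int_0^t(1-I_U^H)\,ds=0$, and so $t\le x=t_0$. Therefore $\mathbb P(\tau\le t_0)=\mathbb P(\tau\le T)$, and (4) gives $\int_0^{t_0}I_U^H\,ds=t_0$. Total access is also $t_0$, so $I_U^H=\mathbf 1_{[0,t_0]}$ almost everywhere. By (9), total access after a report then agrees with the trial as well.

*Payments when $\alpha<1$.* Lemma 1 gives $\Delta(v,\tau)=\lambda v_0(T-t_0)\mathbf 1_{\{v\ge v_0\}}$ almost surely on $\{\tau\le T\}$. Because the bracket in (5) is zero, $D=0$.

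*Payments when $\alpha=1$.* Here $\pi_0=1$ and $t_0=T$. So $q(v,\tau)=0$, and access in state $H$ is full almost surely. The bracket in (5) gives $B=0$, and (6) gives $\Delta(v,\tau)\le0$ almost surely. Thus

$$\pi_L-\pi_H=D+\mathbb E[-\Delta(v,\tau)]$$

is a sum of two nonnegative terms. The next lemma forces both to be zero.

**Lemma 3.** *If an IC-IR mechanism gives full access almost surely in state $H$ and has $B=0$, then $\pi_H\ge\pi_L$.*

So $D=0$ and $\Delta(v,\tau)=0$ almost surely, as in a trial of length $T$.

In both cases $p_U^H(T)=p_U^L(T)=\pi_L$, and the mechanism has the outcome of the trial $(v_0,t_0,\pi_L)$. That trial therefore gives all parties the same payoffs as the mechanism. In particular $\pi_L\ge0$ and $\bar p-\pi_L=B\ge0$, so it is IC-IR by Lemma 2. Finally, every IC-IR mechanism with payoffs $(\pi_L,\pi_H)$ solves (1), and hence has this outcome. ∎

## 4 Discussion

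**What Is Simplified.** Identity (5) replaces the perturbation and case analysis in Gan and Wu's Lemma 1. Passing to the positive part of $q$ replaces the improvement argument in their Lemma 2. Inequality (7) replaces both the substitution in their Lemma 3 and the control problem. Feasibility follows directly from (3), without comparative statics in $w_L$.

**The Largest Weight.** At $w_L=(1-\mu_0)/\mu_0$, the perturbation in their Lemma 1 leaves the objective unchanged, and the relaxed problem has solutions that are not trials. For example, give full access and ignore the buyer's reports, with $p_U^H(T)=0$ and $p_U^L(T)=\lambda\mu_0T/(1-\mu_0)$. Uniqueness at this weight must therefore use constraints that the relaxation drops. Lemma 3 uses two of them: the high type's and the uninformed buyer's.

**The Sense of Uniqueness.** Gan and Wu describe on-path allocations as unique. This has to be read as their proof reads it. It does not cover the worthless access offered by a low type, and after a report it concerns *total* access. For $v>v_0$ the total determines the path, but for $v<v_0$ it need not. After such a report at $t<t_0<T$, one can give constant access $(t_0-t)/(T-t)$ on $[t,T]$ without changing any expected payoff or incentive.

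I also read their "increasing" virtual value as strictly increasing. For $w_L>-1$ the weak version suffices, because $\phi$ is still strictly increasing. For $w_L\le-1$ it would permit several monopoly prices, and uniqueness would fail.

**The Trial Fee.** The fee in their Lemma 4 contains $\pi_0-v_0(1-F(v_0))=\alpha\,\mathbb E[(v-v_0)_+]$ where $\bar p$ contains $\mu_0\,\mathbb E[(v-v_0)_+]$. The two agree at $w_L=0$, and $\bar p$ is the fee at which the buyer's participation constraint binds. The statement of the theorem is unaffected.

**Scope.** The argument uses the fact that one number determines both the probability of learning and the amount of service left to sell. Discounting or a separate quality instrument breaks this link, and I make no claim about those extensions.

## References

Curello, G., and L. Sinander (2021): "Screening for Breakthroughs," arXiv:2011.10090, version of November 2021.

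Gan, T., and N. Wu (2023): "From Doubt to Devotion: Trials and Learning-Based Pricing," arXiv:2311.00846. Numbering follows the version of July 2025.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Myerson, R. B. (1983): "Mechanism Design by an Informed Principal," *Econometrica*, 51, 1767–1797.

Riley, J., and R. Zeckhauser (1983): "Optimal Selling Strategies: When to Haggle, When to Hold Firm," *Quarterly Journal of Economics*, 98, 267–289.

## A Omitted Proofs

**Proof of Lemma 1.** Let $u(v)=vq(v)-\Delta(v)\ge0$. For $y<z$, the incentive constraints give

$$(z-y)\,q(y)\le u(z)-u(y)\le(z-y)\,q(z).$$

So $q$ is nondecreasing, and summing over finer partitions gives $u(z)-u(y)=\int_y^zq$.

It follows that $u(v)\ge\int_{\underline v}^vq_+$. Indeed, if $q(v)\le0$, the integral is zero. Otherwise, let $a=\inf\{y:q(y)>0\}$. Then $u(v)=u(a)+\int_a^vq\ge\int_{\underline v}^vq_+$.

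Using this bound and then Fubini's theorem,

$$\begin{aligned}\mathbb E[\alpha vq+(1-\alpha)\Delta]&=\mathbb E[vq-(1-\alpha)u]\\&\le\mathbb E\Big[vq_+-(1-\alpha)\int_{\underline v}^vq_+\Big]=\mathbb E[\phi\,q_+]\le Q\,\mathbb E[\phi_+]=\pi_0Q.\end{aligned}$$

The posted price makes both inequalities tight. Conversely, equality in the second requires $q_+=Q\,\mathbf 1_{\{v\ge v_0\}}$ almost everywhere. Since $v>0$, equality in the first requires $q=q_+$ almost everywhere. If $\alpha<1$, it also requires $u=\int_{\underline v}^vq_+=Q(v-v_0)_+$ almost everywhere. Then $\Delta=vq-u=v_0Q\,\mathbf 1_{\{v\ge v_0\}}$ almost everywhere. ∎

**Proof of Lemma 2.** The seller's report is ignored, and $0\le p_0\le\bar p$ makes all ex-ante payoffs nonnegative. Only the buyer's incentives remain. If $t_0=T$, his messages have no effect and exit only forfeits free access. So suppose $t_0<T$.

Once $p_0$ is paid, access on $[0,t_0]$ is free whatever he reports. After $t_0$, he receives neither access nor information unless he pays again. His only real choice is therefore whether to pay $\lambda v_0(T-t_0)$ for at most $T-t_0$ further units, and he can base it only on rewards seen by $t_0$. If a reward has arrived, a unit is worth $\lambda v$. If none has, it is worth $\lambda\mu(t_0)$, where

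$$\mu(t_0)=\frac{\mu_0}{1+(1-\mu_0)(e^{\lambda t_0}-1)}$$

is his posterior on $H$. A truthful buyer purchases exactly when a reward has arrived and $v\ge v_0$, and he then receives all $T-t_0$ units. This is the best choice in every contingency, provided that $\mu(t_0)\le v_0$.

Since $\alpha\ge0$, equation (3) gives $e^{\lambda t_0}-1\ge\lambda(T-t_0)$. Averaging this with $e^{\lambda t_0}-1\ge\lambda t_0$ and applying (A2),

$$e^{\lambda t_0}-1\ \ge\ \frac{\lambda T}{2}\ \ge\ \frac{\mu_0-\underline v}{(1-\mu_0)\underline v}.$$

The denominator of $\mu(t_0)$ is therefore at least $\mu_0/\underline v$, and $\mu(t_0)\le\underline v\le v_0$. ∎

**Proof of Lemma 3.** Let $\pi'$ be the high type's payoff from reporting $L$ to a truthful buyer. Her incentive constraint is $\pi'\le\pi_H$.

Consider the following deviation by the buyer. He privately draws $\tilde v\sim F$ and an independent unit-rate Poisson process $\tilde N$. He ignores his real rewards. Instead he plays the truthful strategy as if he had received $\tilde N\big(\lambda\int_0^tI_s\,ds\big)$ rewards of size $\tilde v$ by time $t$, where $I_s$ is the access he observes. This is a mixture of pure strategies, so it cannot yield more than $B=0$.

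After either seller report, messages, access and payments are distributed exactly as they would be with a truthful buyer and a high match. In state $H$, the deviator thus has full access almost surely and pays $\pi_H$ in expectation. In state $L$, he pays $\pi'$ in expectation. Hence

$$0\ \ge\ \mu_0(\lambda T-\pi_H)-(1-\mu_0)\pi'\ \ge\ \lambda\mu_0T-\pi_H.$$

Full access and $B=0$ give $\lambda\mu_0T=\mu_0\pi_H+(1-\mu_0)\pi_L$. Substituting this yields $\pi_H\ge\pi_L$. ∎
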